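\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the $0.385$ Guarantee for Non-monotone\\
DR-submodular Maximization over Down-closed Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

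\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{Chen} that a non-negative $L$-smooth
DR-submodular function can be maximized over a down-closed solvable convex set
of squared diameter $D$ with ratio $0.385$ and additive error $\varepsilon$ in
$O(DL/\varepsilon)$ iterations. We give a short proof through a different
algorithm: a single deterministic Frank-Wolfe loop in which one linear
maximization moves two points. The analysis applies the diminishing returns
property four times and sums one potential function. It involves no stationary
point, switching time, numerically optimized parameter or regret bound, and the
ratio tends to $2/5$ as the number of iterations grows.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A set function is submodular if the marginal value of an element can only drop
as the set grows. DR-submodular functions are the continuous counterpart: their
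partial derivatives can only drop as the argument grows.

For non-monotone objectives and down-closed constraints, the first algorithms
were designed for the multilinear extension of a set function. They include the
restricted local search of \citet{Chekuri} ($0.309$), the measured continuous
greedy of \citet{Feldman} ($1/e$), and the aided measured continuous greedy of
\citet{BF19} ($0.385$). For general DR-submodular functions, the ratio $1/e$ is
due to \citet{Bian} and the ratio $0.385$ to \citet{Chen}. Both $0.385$
algorithms compute a stationary point, sample a set of coordinates from it, and
run a greedy process that avoids these coordinates until a numerically optimized
time.

Larger ratios are now known. \citet{BF24} ($0.401$) added a recursion and a box
maximization step to this scheme. \citet{ALgeo} ($4/9$), \citet{ALfeas}
($0.4013$, with feasible queries only) and \citet{AD} ($2\sqrt3-3$) reduce the
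problem to online linear optimization, and a recent preprint \citep{Threshold}
announces the optimal ratio. These works pay for the better ratio with more
iterations. This leaves two questions.
\begin{itemize}
\item Can $0.385$ be reached by a single greedy loop with a one-step analysis,
as $1/e$ is?
\item The $O(DL/\varepsilon)$ count of \citet{Chen} starts after the stationary
point has been found. Can it cover the entire algorithm?
\end{itemize}
We answer both affirmatively for the problem
\begin{equation}\label{eq:problem}
\max_{\x\in\cP}F(\x),
\end{equation}
where $F:[0,1]^n\to\mathbb{R}_{\ge0}$ is $L$-smooth and DR-submodular, and
$\cP\subseteq[0,1]^n$ is non-empty, compact, convex, down-closed and solvable.
We write $\x^*$ for an optimal solution and, as in \citet{Chen}, set
$D=\max_{\bp,\bq\in\cP}\|\bp-\bq\|^2$.

\medskip\noindent{\bf Contribution.}
We show (Theorem~\ref{thm:main}) that $N$ linear maximizations over $\cP$ yield
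a feasible point of value at least
\[
\frac25\cdot\frac{N}{N+2}\,F(\x^*)-\frac{6DL}{N+2}.
\]
The coefficient of $F(\x^*)$ exceeds $0.385$ once $N\ge52$. This gives the
ratio, the error and the iteration bound of the main theorem of \citet{Chen}
under the same hypotheses, with their algorithm replaced by a simpler one. The
guarantee is deterministic, and the proof relies on no earlier result about
submodular functions. Table~\ref{tab:summary} places it among the known bounds.

The idea is to build the guide together with the solution. The greedy point $\x$
avoids a second point $\y\ge\x$, and both move according to the same vector of
$\cP$. Whatever $\x$ loses by avoiding $\y$ is charged to $F(\y)$ and to its
increase, so $\y$ never has to be stationary.

Several ingredients are borrowed. Steering the measured continuous greedy of
\citet{Feldman} away from a guide, and paying for this with the local search
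inequality of \citet{Chekuri}, is the idea of \citet{BF19}. Its fractional form
and the notation $\oplus$ are from \citet{BF24}. A pair $\x\le\y$ with a copy of
the optimum squeezed between them comes from the double greedy analysis of
\citet{BFNS}. The closest algorithm in form is the hybrid method of
\citet{Mualem}, which also moves two vectors under a joint potential and has
ratio $1/e$ on down-closed sets. We present the argument in the Lyapunov style
of \citet{Du}. To our knowledge, the coupled update and the
potential~\eqref{eq:potential} are new.

\begin{table}[t]
\centering\small
\caption{Guarantees for problem~\eqref{eq:problem} with additive error
$\varepsilon$. In the rows marked $\dagger$, the guarantee is in expectation and
the hidden factors depend on a gradient bound and on $n$ or the size of $\cP$.}
\label{tab:summary}
\medskip
\begin{tabular}{lll}
Reference & Guarantee & Cost\\ \hline
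\citet{Bian} & $1/e$ & $O(DL/\varepsilon)$ linear maximizations\\
\citet{Chen} & $0.385$ & the same, plus a stationary point\\
\citet{BF24} & $0.401$ & polynomial in $n$ and $DL/\varepsilon$\\
\citet{ALfeas}$^\dagger$ & $0.4013$ & $O(\varepsilon^{-2})$ projections\\
\citet{ALgeo}$^\dagger$ & $4/9$ & $O(\varepsilon^{-2})$ projections\\
\citet{AD}$^\dagger$ & $2\sqrt3-3$ & $O(\varepsilon^{-2})$ projections\\
{\bf This work} & any constant $<2/5$ & $O(DL/\varepsilon)$ linear maximizations\\
\hline
\end{tabular}
\end{table}

\medskip\noindent{\bf Applications.}
Problem~\eqref{eq:problem} covers multilinear extensions of non-negative
submodular set functions, and non-negative quadratics whose Hessian has no
positive entry, under packing or matroid constraints. Our algorithm evaluates
$F$ and $\nabla F$ only at feasible points.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the
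algorithm, its proof, and a comparison with earlier proofs.
Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}
Norms are Euclidean, and inequalities between vectors are coordinate-wise. We
write $\bp\odot\bq$ for the coordinate-wise product and
\[
\bp\oplus\bq=\one-(\one-\bp)\odot(\one-\bq)=\bp+(\one-\bp)\odot\bq .
\]
The operation $\oplus$ maps pairs of points of $[0,1]^n$ into $[0,1]^n$ and is
non-decreasing in each argument. The set $\cP$ is \emph{down-closed} if
$\zero\le\bp\le\bq\in\cP$ implies $\bp\in\cP$, and \emph{solvable} if we can
maximize linear functions over it.

\begin{definition}
A differentiable function $F$ on $[0,1]^n$ is \emph{DR-submodular} if
$\nabla F(\bp)\ge\nabla F(\bq)$ whenever $\bp\le\bq$. It is \emph{$L$-smooth} if
$\|\nabla F(\bp)-\nabla F(\bq)\|\le L\|\bp-\bq\|$ for all $\bp,\bq$.
\end{definition}

\begin{lemma}\label{lem:basic}
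For points of $[0,1]^n$ we have
\begin{align}
F(\bq)-F(\bp)&\ge\ip{\nabla F(\bp)}{\bq-\bp}-\tfrac L2\|\bq-\bp\|^2
&&\text{for all }\bp,\bq,\label{eq:smooth}\\
\ip{\nabla F(\bl)}{\bq-\bp}\ge F(\bq)-F(\bp)&\ge\ip{\nabla F(\bu)}{\bq-\bp}
&&\text{if }\bl\le\bp\le\bq\le\bu.\label{eq:dr}
\end{align}
\end{lemma}
\begin{proof}
Write $F(\bq)-F(\bp)=\int_0^1\ip{\nabla F(\bp+\tau(\bq-\bp))}{\bq-\bp}\,d\tau$.
The gradient in the integrand is within distance $L\tau\|\bq-\bp\|$ of
$\nabla F(\bp)$, which gives \eqref{eq:smooth}. In the setting of \eqref{eq:dr},
it lies between $\nabla F(\bu)$ and $\nabla F(\bl)$, and $\bq-\bp\ge\zero$.
\end{proof}

\section{Coupled Frank-Wolfe Variant}\label{sec:main}
The state of the algorithm is a time $t\in[0,1]$ and two points $\x\le\y$ of
$[0,1]^n$. Given the state, a vector $\bv\in[0,1]^n$ determines a direction
$\ba(\bv)$ for $\x$ and a direction $\bb(\bv)$ for $\y$:
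\begin{equation}\label{eq:directions}
\ba(\bv)=(\one-\y)\odot\bv,\qquad
\bb(\bv)=(1-t)\,\ba(\bv)-(\y-\x)\odot(\one-\bv).
\end{equation}
The algorithm picks the $\bv\in\cP$ with the largest joint gain
\begin{equation}\label{eq:gain}
g(\bv)=\ip{\nabla F(\x)}{\ba(\bv)}+\ip{\nabla F(\y)}{\bb(\bv)}.
\end{equation}
Since $g$ is affine, this is one linear maximization. The next lemma bounds the
gain, and the harm that moving $\x$ does to $F(\x\oplus\x^*)$. It is the only
step in the proof of Theorem~\ref{thm:main} that uses DR-submodularity.

\begin{lemma}\label{lem:key}
For every state $(t,\x,\y)$ and every $\bv\in[0,1]^n$,
\begin{align}
g(\x^*)&\ge F(\x\oplus\x^*)+(1-t)F(\y\oplus\x^*)-(2-t)F(\y),\label{eq:key1}\\
\ip{\nabla F(\x\oplus\x^*)}{(\one-\x^*)\odot\ba(\bv)}
&\ge-F(\y\oplus\x^*).\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
Let $\z=\x+(\y-\x)\odot\x^*$. Then $\x\le\z\le\y$ and
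\[
\z+\ba(\x^*)=\x\oplus\x^*,\qquad
\y+\ba(\x^*)=\y\oplus\x^*,\qquad
\bb(\x^*)=(1-t)\,\ba(\x^*)-(\y-\z).
\]
Also $\x\oplus\x^*\le\y\oplus\x^*$ and
$(\y\oplus\x^*)+(\one-\x^*)\odot\ba(\bv)=(\y\oplus\x^*)\oplus\bv$. Four
applications of \eqref{eq:dr} give
\begin{align*}
\ip{\nabla F(\x)}{\ba(\x^*)}&\ge F(\x\oplus\x^*)-F(\z),\\
-\ip{\nabla F(\y)}{\y-\z}&\ge F(\z)-F(\y),\\
\ip{\nabla F(\y)}{\ba(\x^*)}&\ge F(\y\oplus\x^*)-F(\y),\\
\ip{\nabla F(\x\oplus\x^*)}{(\one-\x^*)\odot\ba(\bv)}
&\ge F((\y\oplus\x^*)\oplus\bv)-F(\y\oplus\x^*).
\end{align*}
The first two lines plus $1-t$ times the third give \eqref{eq:key1}. The fourth
line and $F\ge0$ give \eqref{eq:key2}.
\end{proof}

\subsection{Lyapunov Function}
This subsection is motivation only; the proof resumes in
Subsection~\ref{sec:discrete}. In continuous time, start from $\x=\y=\zero$, let
$\bv$ maximize $g$ over $\cP$, and move by $\dot\x=\ba(\bv)$ and
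$t(1-t)\dot\y=\bb(\bv)$. The factor $t(1-t)$ keeps $\y$ below the running
average of the vectors $\bv$, and hence feasible. Consider
\[
E(t)=F(\x)+(1-t)F(\x\oplus\x^*)+t(1-t)F(\y).
\]
When we differentiate and apply Lemma~\ref{lem:key}, every term involving $\x^*$
cancels:
\begin{align*}
\dot E&=g(\bv)+(1-t)\ip{\nabla F(\x\oplus\x^*)}{(\one-\x^*)\odot\ba(\bv)}
-F(\x\oplus\x^*)+(1-2t)F(\y)\\
&\ge-(1+t)F(\y).
\end{align*}
Thus $F(\x^*)\le E(0)\le F(\x(1))+\int_0^1(1+t)F(\y(t))\,dt$. The right side
combines values of feasible points with total weight $5/2$, which explains the
ratio $2/5$.

\subsection{Discretization}\label{sec:discrete}
For an integer $N\ge1$, define
\[
t_j=\sin^2\frac{j\pi}{2N}\quad(0\le j\le N),\qquad
\delta_j=t_{j+1}-t_j,\quad \rho_{j+1}=t_{j+1}(1-t_j)\quad(0\le j<N),
\]
and put $\rho_0=0$. Then $0=t_0<\dots<t_N=1$, $0<\rho_{j+1}\le1$, and
\begin{equation}\label{eq:rho}
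\rho_{j+1}-\delta_j=t_j(1-t_{j+1})\ge0.
\end{equation}
The grid is finer near its ends, where $\y$ moves fastest. Its exact form
matters only for the bound
\begin{equation}\label{eq:grid}
\delta_j^2\le\frac{\delta_j^2}{\rho_{j+1}}\le\frac{10}{N^2}.
\end{equation}
To verify it, let $p=\sqrt{t_{j+1}(1-t_j)}$ and $q=\sqrt{t_j(1-t_{j+1})}$. The
subtraction formula for the sine gives $p-q=\sin\frac{\pi}{2N}$. Hence
$\delta_j=(p-q)(p+q)\le\frac{\pi}{2N}\cdot2p$, while $p^2=\rho_{j+1}$ and
$\pi^2<10$.

\begin{algorithm}[ht]
\caption{Coupled Frank-Wolfe Variant}\label{alg:main}
{\bf Input:} $F$, $\cP$, and the number of iterations $N$.\\
{\bf Output:} a point of largest value among $\x_N,\y_0,\dots,\y_N$.
\begin{algorithmic}[1]
\STATE $\x_0=\y_0=\zero$
\FOR{$j=0$ to $N-1$}
\STATE Let $\ba,\bb,g$ be given by \eqref{eq:directions} and \eqref{eq:gain} at
the state $(t_j,\x_j,\y_j)$
\STATE Choose $\bv_j\in\arg\max_{\bv\in\cP}g(\bv)$
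\STATE $\x_{j+1}=\x_j+\delta_j\,\ba(\bv_j)$ \ and \
$\y_{j+1}=\y_j+(\delta_j/\rho_{j+1})\,\bb(\bv_j)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When we discuss a single iteration, we drop the index $j$ and use a prime for
the index $j+1$.

\begin{lemma}\label{lem:feasible}
For $0\le j\le N$, we have $\x_j\le\y_j$ and $\x_j,\y_j\in\cP$.
\end{lemma}
\begin{proof}
Let $\bs_j=\sum_{i<j}\delta_i\bv_i$. We show by induction that
\[
\zero\le\x_j\le\y_j\le\one,\qquad \x_j\le\bs_j,\qquad t_j\y_j\le\bs_j.
\]
The lemma then follows from down-closedness, because for $j\ge1$ the point
$\bs_j/t_j$ is a convex combination of points of $\cP$. The case $j=0$ is clear.
For the induction step, fix one coordinate. The new values $x',y',s'$ are affine
in the coordinate $v\in[0,1]$ of $\bv_j$, so it suffices to check $v=1$ and
$v=0$.

If $v=1$, then $x'=x+\delta(1-y)$, $y'=y+(\delta/t')(1-y)$ and $s'=s+\delta$.
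Since $\delta\le\delta/t'\le1$, we get $0\le x'\le y'\le1$. Moreover,
$x'\le s'$ and $t'y'=ty+\delta\le s'$.

If $v=0$, then $x'=x$, $s'=s$ and $y'=y-(\delta/\rho')(y-x)$. By \eqref{eq:rho},
$y'\in[x,y]$ and
\[
t'y'=\frac{(1-t')\,ty+\delta x}{1-t}\le\frac{(1-t')+\delta}{1-t}\,s=s'.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $N\ge1$, Algorithm~\ref{alg:main} returns a point of $\cP$ whose value
$M$ satisfies
\[
M\ge\frac25\cdot\frac{N}{N+2}\,F(\x^*)-\frac{6DL}{N+2}.
\]
In particular, for every $\varepsilon>0$, taking
$N=\max\{52,\lceil6DL/\varepsilon\rceil\}$ gives $M>0.385\,F(\x^*)-\varepsilon$.
\end{theorem}
\begin{proof}
The output is feasible by Lemma~\ref{lem:feasible}. Define the potential
\begin{equation}\label{eq:potential}
E_j=F(\x_j)+(1-t_j)F(\x_j\oplus\x^*)+\rho_jF(\y_j).
\end{equation}
Fix an iteration, and write $\ba=\ba(\bv_j)$ and $\bb=\bb(\bv_j)$. The vectors
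$\ba$, $(1-t)\ba$ and $(\one-\x^*)\odot\ba$ lie between $\zero$ and $\bv_j$, and
$(\y-\x)\odot(\one-\bv_j)$ lies between $\zero$ and $\y$. All four are therefore
in $\cP$, so $\ba$, $\bb$ and $(\one-\x^*)\odot\ba$ have squared norm at most
$D$. Note that $(\x'\oplus\x^*)-(\x\oplus\x^*)=\delta(\one-\x^*)\odot\ba$. With
$\eta=5DL/N^2$, the bounds \eqref{eq:smooth} and \eqref{eq:grid} give
\begin{align*}
F(\x')-F(\x)&\ge\delta\ip{\nabla F(\x)}{\ba}-\eta,\\
\rho'\,[F(\y')-F(\y)]&\ge\delta\ip{\nabla F(\y)}{\bb}-\eta,\\
(1-t')\,[F(\x'\oplus\x^*)-F(\x\oplus\x^*)]&\ge-\delta(1-t)F(\y\oplus\x^*)-\eta.
\end{align*}
The last line also uses \eqref{eq:key2}, $0\le1-t'\le1-t$ and $F\ge0$. The left
sides add up to $E'-E+\delta F(\x\oplus\x^*)-(\rho'-\rho)F(\y)$. Since
$g(\bv_j)\ge g(\x^*)$, inequality \eqref{eq:key1} shows that the right sides add
up to at least $\delta F(\x\oplus\x^*)-\delta(2-t)F(\y)-3\eta$. Hence
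\begin{equation}\label{eq:step}
E_j-E_{j+1}\le w_jF(\y_j)+3\eta,\qquad\text{where }
w_j=\delta_j(2-t_j)-(\rho_{j+1}-\rho_j).
\end{equation}
Here $w_j\ge0$, because $\rho_j\ge t_j(1-t_j)$ implies
$\rho_{j+1}-\rho_j\le\delta_j(1-t_j)$. So we may replace $F(\y_j)$ by $M$ in
\eqref{eq:step}. We sum over $j$, using $E_0\ge F(\x^*)$ and
$E_N\le(1+\rho_N)M$. The terms $\rho_j$ telescope, and we obtain
\[
F(\x^*)\le\Big(1+\sum_{j<N}\delta_j(2-t_j)\Big)M+3N\eta
=\Big(\frac52+\frac12\sum_{j<N}\delta_j^2\Big)M+\frac{15DL}{N},
\]
where the equality uses $2\delta_jt_j=t_{j+1}^2-t_j^2-\delta_j^2$. By
\eqref{eq:grid}, the coefficient of $M$ is at most
$\frac52+\frac5N=\frac{5(N+2)}{2N}$, which proves the first claim. For the
second, $N\ge52$ gives $\frac25\cdot\frac{N}{N+2}\ge\frac{52}{135}>0.385$, and
$N\ge6DL/\varepsilon$ gives $\frac{6DL}{N+2}<\varepsilon$.
\end{proof}

\subsection{Discussions}
Each iteration uses two gradients, one function value and one linear
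maximization over $\cP$, and there is no preprocessing. For
$\varepsilon\le DL$, Theorem~\ref{thm:main} takes at most $52DL/\varepsilon$
iterations. For $\varepsilon>DL$, one iteration is enough: $\y_1=\bv_0$
maximizes $\ip{\nabla F(\zero)}{\cdot}$ over $\cP$, so Lemma~\ref{lem:basic}
gives
$F(\y_1)\ge F(\zero)+\ip{\nabla F(\zero)}{\x^*}-DL/2\ge F(\x^*)-DL/2$.

Two changes remove most of the proofs of \citet{BF19}, \citet{Chen} and
\citet{BF24}. First, those proofs need lower bounds on quantities such as
$F(\x\oplus\x^*)$ in each phase, derived from the growth of the coordinates of
$\x$. The bounds are then integrated against exponential weights and optimized
numerically. Here $F(\x\oplus\x^*)$ is a term of the potential, and it cancels
without ever being bounded. Second, those proofs use stationarity to discard the
inner products with $\nabla F(\y)$, which requires a separate algorithm with its
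own convergence analysis. Here these inner products are the increments of
$F(\y)$, and they telescope.

The shortest other route to a ratio above $0.385$ that we know is that of
\citet{ALgeo}, which gives the better ratio $4/9$ and does not assume
smoothness. It sorts the coordinates, defines a vector field by $2n$ integrals
along two chains through the cube, and proves a comparison inequality by
summation by parts. An algorithm then follows from a sampling estimator for the
field, the regret bound of projected gradient ascent, and an online-to-batch
conversion. The present proof needs none of these steps. It also gives the
$O(DL/\varepsilon)$ iteration bound in the theorem of \citet{Chen}, which a
regret bound of order $\sqrt N$ does not.

\section{Conclusion}\label{sec:conclusion}
Letting the guide move with the greedy solution reduces the $0.385$ theorem to
the four inequalities of Lemma~\ref{lem:key}, a feasibility check and a
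telescoping sum. The same argument gives every fixed ratio below $2/5$. We do
not know whether the ratios $4/9$ and $2\sqrt3-3$ can also be reached with
$O(DL/\varepsilon)$ linear maximizations.

\end{document}
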